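# Universal Piecewise Linear Prediction via a Single Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Kozat, Singer and Zeitler on piecewise linear prediction with context trees. The original argument bounds the regret of a linear predictor at every node, and then bounds the regret of a second algorithm that combines the nodes. We instead average once, over a random piecewise affine function, and read the prediction from two evaluations of this average. No regret theorem for linear prediction is needed, and no combination weights are derived. The proof consists of one scalar inequality, one Gaussian integral and one recursion on the tree. The original theorem uses one predictor for complexity linear in the depth and another for the smaller regret constant. Here one predictor has both properties, and the remainder term is explicit.

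**Index Terms**

universal prediction, piecewise linear, context tree, aggregating algorithm, regret.

## I. Introduction

A piecewise linear predictor divides the range of past observations into regions and applies a separate affine rule in each. In the competitive approach to prediction, the data obey no statistical model. A sequential algorithm is judged by its regret, the amount by which its total squared error exceeds that of a model chosen in hindsight. Kozat, Singer and Zeitler [1] showed that logarithmic regret can be obtained efficiently even when hindsight selects both the affine rules and the regions, the latter from a context tree.

Let $x^n=x[1],\ldots,x[n]$ be an arbitrary sequence in $[-A,A]$, where $A>0$ and the initial sample $x[0]\in[-A,A]$ are known. A sequential predictor computes $\tilde x[t]$ from $x^{t-1}$ and has loss

$$l_n(x,\tilde x)=\sum_{t=1}^n(x[t]-\tilde x[t])^2 .$$

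A context tree is a complete binary tree of depth $K$ with a region $R_\eta$ at each node $\eta$. The root $r$ has $R_r=[-A,A]$, and the region of an inner node is the disjoint union of those of its children $\eta0$ and $\eta1$. A partition $\mathcal P$ is the set of leaves of a pruning of this tree. If it has $J$ elements, of which $n_{\mathcal P}$ have depth less than $K$, its cost is

$$C(\mathcal P)=J-1+n_{\mathcal P}\le 2J-1 .$$

Fix $\delta>0$, and put $\vec y[t]=[x[t-1]\ \ 1]^T$ and $T_\eta=\{1\le t\le n: x[t-1]\in R_\eta\}$. The regularized loss of an affine rule at a node, and that of the best piecewise affine model on $\mathcal P$, are

$$F_\eta(\vec w)=\sum_{t\in T_\eta}\big(x[t]-\vec w^{\,T}\vec y[t]\big)^2+\delta\|\vec w\|^2,\qquad L_n(\mathcal P)=\sum_{\eta\in\mathcal P}\min_{\vec w}F_\eta(\vec w).$$

The main result of [1], its Theorem 2, is the bound

$$l_n(x,\tilde x)\le\min_{\mathcal P}\Big\{L_n(\mathcal P)+\kappa A^2C(\mathcal P)\ln2+2JA^2\ln(n/J)\Big\}+O(1). \tag{1}$$

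It is asserted with $\kappa=8$ for a predictor of complexity linear in $K$ per sample, and with $\kappa=2$ for a predictor of complexity polynomial in $K$. We prove (1) with $\kappa=2$ and linear complexity, which gives both assertions. Complexity counts real arithmetic operations, evaluations of elementary functions and tests of membership in a region.

In [1], the proof has two stages. The first quotes a regret theorem for sequential linear prediction [2] and applies it in each region. The second expands a tree recursion as a sum over partitions, derives sequential weights for the nodes on a path, and converts the weights to a prediction. The conversion uses concavity for $\kappa=8$ and the aggregating algorithm [3] for $\kappa=2$.

Later treatments of related problems keep the two stages. In [4], exponential weighting over prunings is applied to empirical means at the nodes. In [5], each node learns to blend its own linear prediction with that of its child, and an induction adds up the local regrets. Neither gives (1) with its constants. The shortest two-stage proof of (1) that we can assemble from the literature uses such an induction with a two-expert aggregating algorithm at each node. It still needs two sequential analyses, one for aggregation and one for linear regression [2], [6], [7]. The proof below needs only the first. It is essentially Vovk's proof for a single region [6], shortened, together with one recursion.

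The ingredients are known. Theorem 1 and the use of a Gaussian prior are due to Vovk [3], [6], and the reduction from an interval of outcomes to its endpoints goes back to Haussler, Kivinen and Warmuth [8]. In [9], Vovk obtains the aggregation bound for binary outcomes from Hoeffding's lemma and a minimax argument; see [10] for a related treatment of regression. We use that lemma with weights that may be negative, which verifies the prediction formula directly, without an existence argument or clipping. The tree recursion is that of Willems, Shtarkov and Tjalkens [11]. It was carried over to prunings of decision trees in [12], [13], and its reading as a branching process can be found in [4]. Closest to our construction is [14], where integrated autoregressive likelihoods are placed in the recursion for the purpose of Bayesian inference. The general passage from Bayesian mixtures to losses such as the squared error is discussed in [15], and is applied to Gaussian mixtures for time-varying regression in [16]. Our contribution is to arrange these ideas into a one-stage proof of (1). No result from these papers is assumed.

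Section II turns an arbitrary mixture into a predictor. Section III chooses the mixture and completes the proof of (1). Sections IV and V are supplements on higher-order prediction and on the $O(1)$ term.

## II. Prediction from Two Evaluations: General Mixtures

Let $u$ be a sequential predictor drawn at random from a fixed distribution, so that $u[t]$ is a real random variable depending on the data only through $x^{t-1}$. It need not be bounded. The data are fixed, and $\mathrm E$ averages only over $u$. Define

$$P(x^n)=\mathrm E\,\exp\Big(-\frac{l_n(x,u)}{2A^2}\Big),\qquad 
\tilde x[t]=\frac A2\,\ln\frac{P(x^{t-1},A)}{P(x^{t-1},-A)}, \tag{2}$$

where $(x^{t-1},z)$ is the past extended by the sample $z$. We have $0<P\le1$, with $P=1$ on the empty sequence, so $\tilde x$ is a well-defined, deterministic sequential predictor.

**Theorem 1:** *For every sequence $x^n$ in $[-A,A]$, the predictor (2) satisfies*

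$$l_n(x,\tilde x)\le-2A^2\ln P(x^n).$$

### A. Proof of Theorem 1

We first show that, for all real $v$ and $s$,

$$\varphi(s):=\frac{1+v}{2}\,e^{s}+\frac{1-v}{2}\,e^{-s}\le e^{vs+s^2/2}. \tag{3}$$

The set where $\varphi(s)=(1+v\tanh s)\cosh s$ is positive is an interval containing $0$, and (3) is trivial outside it. Inside it, $\varphi''=\varphi$ gives $(\ln\varphi)''=1-(\varphi'/\varphi)^2\le1$. Since $\ln\varphi$ has value $0$ and slope $v$ at $0$, (3) follows.

By rescaling $x$, $u$ and $\tilde x$, we may take $A=1$. Fix $x^{t-1}$, and write $v=\tilde x[t]$, $s=u[t]-v$ and $\rho=e^{-l_{t-1}(x,u)/2}$. Expanding $(z-u[t])^2=((z-v)-s)^2$ gives

$$h(z):=e^{(z-v)^2/2}\,P(x^{t-1},z)=\mathrm E\big[\rho\, e^{(z-v)s-s^2/2}\big].$$

The first expression and (2) give $h(1)/h(-1)=e^{-2v}e^{2v}=1$. The second shows that $h$ is convex. Hence, for $|z|\le1$,

$$h(z)\le h(1)=\frac{1+v}2\,h(1)+\frac{1-v}2\,h(-1)
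=\mathrm E\big[\rho\,\varphi(s)\,e^{-vs-s^2/2}\big]\le \mathrm E\,\rho=P(x^{t-1}).$$

At $z=x[t]$ this reads $(x[t]-\tilde x[t])^2\le2\ln P(x^{t-1})-2\ln P(x^t)$. Summing over $t$ proves the theorem. ■

## III. Piecewise Linear Prediction: A Single Mixture

We now take $u$ to be a random piecewise affine rule. Put $B=(1+A^2)/\delta$.

**Theorem 2:** *There is a sequential predictor $\tilde x$, using $O(K+1)$ operations per sample, such that for every $n\ge1$, every sequence $x^n$ in $[-A,A]$ and every partition $\mathcal P$ with $J$ regions,*

$$l_n(x,\tilde x)\le L_n(\mathcal P)+2A^2C(\mathcal P)\ln2+2JA^2\ln\Big(1+\frac{nB}{2J}\Big). \tag{4}$$

The last term equals $2JA^2\ln(n/J)+2JA^2\ln(J/n+B/2)$. The second summand is at most $2^{K+1}A^2\ln(2^K+B/2)$, which is independent of $n$, $x^n$ and $\mathcal P$. Minimizing over $\mathcal P$ therefore gives (1) with $\kappa=2$, and hence also with $\kappa=8$.

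The same construction covers arbitrary predictors at the nodes, and gives both parts of [1, Theorem 3].

**Theorem 3:** *Let a real-valued sequential predictor $\hat x_\eta$ be given at each node, and put $\hat x_{\mathcal P}[t]=\hat x_\eta[t]$ when $\eta\in\mathcal P$ and $x[t-1]\in R_\eta$. There is a sequential predictor $\tilde x$, using $K+1$ node predictions and $O(K+1)$ further operations per sample, such that for every sequence $x^n$ in $[-A,A]$ and every $\mathcal P$,*

$$l_n(x,\tilde x)\le l_n(x,\hat x_{\mathcal P})+2A^2C(\mathcal P)\ln2 .$$

### A. Proof of Theorem 2

*The mixture.* Define a random rule $u_\eta$ on $R_\eta$ by tossing a fair coin to either *stop* or *split*. At depth $K$, always stop. On stopping, draw $\vec w\sim\mathcal N(0,(A^2/\delta)I)$ once and predict $\vec w^{\,T}\vec y[t]$ throughout $R_\eta$. On splitting, use independent rules $u_{\eta0}$ and $u_{\eta1}$ on the two subregions. Our predictor is (2) with $u=u_r$.

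Let

$$P_\eta=\mathrm E\,\exp\Big(-\frac1{2A^2}\sum_{t\in T_\eta}(x[t]-u_\eta[t])^2\Big),$$

so that $P_r=P(x^n)$, and let $S_\eta$ be the same expectation conditioned on stopping at $\eta$. Conditioning on the coin and using independence gives

$$P_\eta=\tfrac12S_\eta+\tfrac12P_{\eta0}P_{\eta1}\ \ \text{at inner nodes},\qquad P_\eta=S_\eta\ \ \text{at depth }K. \tag{5}$$

Write $F_\eta(\vec w)=\vec w^{\,T}M_\eta\vec w-2\vec b_\eta^{\,T}\vec w+q_\eta$, where $M_\eta=\delta I+\sum_{t\in T_\eta}\vec y[t]\vec y[t]^T$. Completing the square gives $\min F_\eta=q_\eta-\vec b_\eta^{\,T}M_\eta^{-1}\vec b_\eta$ and

$$S_\eta=\frac{\delta}{2\pi A^2}\int_{\mathbb R^2}e^{-F_\eta(\vec w)/(2A^2)}\,d\vec w=\frac{e^{-\min F_\eta/(2A^2)}}{\sqrt{\det(M_\eta/\delta)}}. \tag{6}$$

*The loss.* In (5), keep only the product term at the $J-1$ nodes where the pruning for $\mathcal P$ splits, and only the term in $S_\eta$ at its leaves. This collects $J-1+n_{\mathcal P}$ factors of $1/2$, so

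$$P_r\ge2^{-C(\mathcal P)}\prod_{\eta\in\mathcal P}S_\eta. \tag{7}$$

Theorem 1, (6) and (7) give

$$l_n(x,\tilde x)\le L_n(\mathcal P)+2A^2C(\mathcal P)\ln2+A^2\sum_{\eta\in\mathcal P}\ln\det(M_\eta/\delta). \tag{8}$$

The matrices $M_\eta/\delta$, $\eta\in\mathcal P$, have $2J$ positive eigenvalues in all, with sum $2J+\sum_{t=1}^n\|\vec y[t]\|^2/\delta\le2J+nB$. By the inequality of arithmetic and geometric means, their product is at most $(1+nB/(2J))^{2J}$. This proves (4).

*The complexity.* Store $F_\eta$ and $P_\eta$ at each node. Appending a sample $z$ to $x^{t-1}$ adds $(z-\vec w^{\,T}\vec y[t])^2$ to $F_\eta$ at the $K+1$ nodes whose regions contain $x[t-1]$, and changes nothing at the other nodes. One pass up this path, using (5) and (6), therefore computes $P(x^{t-1},z)$ in $O(K+1)$ operations. Two passes, with $z=\pm A$, give the prediction, and a third, with $z=x[t]$, gives the update. ■

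### B. Proof of Theorem 3

On stopping at $\eta$, use $\hat x_\eta$ in place of the Gaussian rule. Then

$$-2A^2\ln S_\eta=\sum_{t\in T_\eta}(x[t]-\hat x_\eta[t])^2,$$

which is updated in constant time. Equations (5) and (7) and the three passes are unchanged, and Theorem 1 gives the bound. ■

### C. Algorithmic description

Each node starts with $(M_\eta,\vec b_\eta,q_\eta,P_\eta)=(\delta I,\vec 0,0,1)$, and needs no storage until it is visited. At time $t$, the routine $\mathrm{Pass}(z)$ visits the nodes containing $x[t-1]$, from leaf to root. At each it adds $(\vec y[t]\vec y[t]^T,\ z\vec y[t],\ z^2)$ to $(M_\eta,\vec b_\eta,q_\eta)$ and evaluates (6) and (5). It returns $P_r$. The predictor of Theorem 2 repeats three steps.

1. Compute $P_+=\mathrm{Pass}(A)$ and $P_-=\mathrm{Pass}(-A)$, each on a temporary copy of the path.
2. Output $\tilde x[t]=(A/2)\ln(P_+/P_-)$.
3. Observe $x[t]$ and run $\mathrm{Pass}(x[t])$, keeping the changes.

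For $K=0$, the output is $\vec b_r^{\,T}(M_r+\vec y[t]\vec y[t]^T)^{-1}\vec y[t]$ in terms of the stored values. This is the linear predictor of [2], [6], [7].

## IV. Higher-Order Prediction with a Single Mixture

Let the tree now partition $[-A,A]^p$, with the region at time $t$ determined by $(x[t-1],\ldots,x[t-p])$ and with known initial samples in $[-A,A]$. Put $d=p+1$, and define $L_n(\mathcal P)$ as before using $\vec y[t]=[x[t-1]\ \cdots\ x[t-p]\ \ 1]^T$.

**Theorem 4:** *There is a sequential predictor $\tilde x$, using $O((K+1)d^3)$ operations per sample, such that for every sequence $x^n$ in $[-A,A]$ and every $\mathcal P$ with $J$ regions,*

$$l_n(x,\tilde x)\le L_n(\mathcal P)+2A^2C(\mathcal P)\ln2+dJA^2\ln\Big(1+\frac{n(1+pA^2)}{dJ\delta}\Big).$$

To prove this, draw $\vec w$ in $\mathbb R^d$. The factor before the integral in (6) becomes $(\delta/(2\pi A^2))^{d/2}$ and the last expression in (6) is unchanged, so (8) still holds. There are now $dJ$ eigenvalues, with sum at most $dJ+n(1+pA^2)/\delta$, and each evaluation of (6) takes $O(d^3)$ operations. ■

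## V. The Remainder Term: Interval Regions

We return to the scalar case. The constant given after Theorem 2 depends on $K$, and this cannot be avoided if (1) is to hold for all $n$. Take $n=1$, $x[1]=0$ and the finest partition, with $J=2^K$. The expression in braces in (1) is then $\kappa A^2(J-1)\ln2-2JA^2\ln J$, which tends to $-\infty$ as $K$ grows, whereas the loss is nonnegative.

The dependence on the tree does disappear once there are enough samples per region.

**Theorem 5:** *If the regions are intervals and $n\ge16(1+B)J$, the predictor of Theorem 2 satisfies*

$$l_n(x,\tilde x)\le L_n(\mathcal P)+2A^2C(\mathcal P)\ln2+2JA^2\ln(n/J)+2A^3/\delta .$$

### A. Proof of Theorem 5

Let $R_\eta$ have length $2a_\eta$, and put $m_\eta=|T_\eta|$ and $N=n/J$. Summing over $\mathcal P$, we have $\sum a_\eta=A$ and $\sum m_\eta=n$. The determinant of $M_\eta-\delta I$ is $m_\eta^2$ times the empirical variance of the samples $x[t-1]$, $t\in T_\eta$, and so is at most $m_\eta^2a_\eta^2$. Hence

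$$\det(M_\eta/\delta)\le1+Bm_\eta+(m_\eta a_\eta/\delta)^2 .$$

Subadditivity and concavity of the fourth root, together with the Cauchy–Schwarz inequality, give

$$\frac1J\sum_{\eta\in\mathcal P}\det(M_\eta/\delta)^{1/4}\le(1+BN)^{1/4}+\frac{\sqrt{nA/\delta}}{J}\le\sqrt N\Big(\frac12+\sqrt{\frac A{J\delta}}\Big),$$

where the last step uses $N\ge16(1+B)$. By concavity of the logarithm and $\ln z\le z-1$,

$$\sum_{\eta\in\mathcal P}\ln\det(M_\eta/\delta)\le2J\ln N+4\sqrt{JA/\delta}-2J\le2J\ln N+2A/\delta .$$

Substitution in (8) finishes the proof. ■

## VI. Conclusions

The main theorem of [1] follows from a single mixture over piecewise affine rules. Theorem 1 converts the mixture into a predictor. The coin tosses account for the cost of the partition, and the Gaussian integral accounts for the cost of the coefficients. Since the prediction requires only the values of the mixture at the two extreme outcomes, the smaller regret constant of [1] is attained with complexity linear in the depth of the tree.
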